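# A Single-Run Limit Formula for Gradient Descent with Random Minibatches in the Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The second moment of minibatch gradient descent around the least squares estimator is known to converge, provided one averages over both the regression noise and the minibatches. In practice, the minibatches are drawn once. We show that the limit formula also holds without averaging over them. With high probability, the conditional second moment approaches the same limit in spectral norm, up to an explicit error consisting of four terms. This error depends on the learning rate, the sampling probability, the largest row norm and the largest leverage score. It is logarithmic in the dimension and involves neither the condition number nor the number of passes over the data. None of the four terms can be improved in order.

*Keywords:* Gradient Descent, Random Minibatch Sampling, Linear Regression, Conditional Covariance, Matrix Martingales

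## 1 Introduction

Once its minibatches are drawn, gradient descent in the linear model is an affine function of the responses. Its statistical accuracy is then governed by its second moment given those minibatches, a random matrix that we call $\widehat A_k$.

The main theorem of Mash'al [9, Theorem 4.7] concerns the average of this matrix. For a small learning rate $\alpha$ and sampling probability $p$, it gives a limit $A_\infty$ with
$$\|\mathbb E\widehat A_k-A_\infty\|\le Ck\,\|I-\alpha pX^\top X\|^{k-1}.$$
An average need not describe a typical run. In Section 4 we give perfectly conditioned examples in which the average converges, while $\|\widehat A_k\|$ usually exceeds $\|A_\infty\|$ by an arbitrarily large factor.

Our main result, Theorem 3.5, removes the expectation. With probability at least $1-20de^{-m}$,
$$\|\widehat A_k-A_\infty\|\le C\rho^k\|A_0-A_\infty\|+C\alpha(1-p)\left(\sqrt{hm}+hm+\sqrt{\eta m}+\eta m^2\right).$$
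Here $d$ is the dimension, $h$ is the largest leverage score, $\eta$ is a normalized learning rate, and $\rho$ is close to $\|I-\alpha pX^\top X\|^2$. For $h\le1/2$, every eigenvalue of $A_\infty$ has order $\alpha(1-p)$. The bracket is therefore a relative error that holds in all directions at once.

### 1.1 Outline

Section 2 describes the algorithm and its averaged second moment. Section 3 proves the single-run formula and deduces a normal approximation. Section 4 proves that the error bound is sharp.

### 1.2 Research questions

The guiding question is: "When does the limit formula describe one run of the algorithm?" It has two parts.

First: "How far can the conditional second moment be from the limit?" This is answered in Section 3.

Second: "Which restrictions on the design and the learning rate are unavoidable?" This is answered in Section 4.

### 1.3 Literature review

The argument of [9] adapts the dropout analysis of Clara, Langer and Schmidt-Hieber [2]. Clara and Mash'al [3] extend it to general random weights and singular designs. Défossez and Bach [4] and Jain et al. [6] study the same kind of covariance operator, and Mulayoff and Michaeli [11] determine the exact mean-square stability threshold and limiting covariance of minibatch SGD. All these second-moment results average over the sampling.

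The closest conditional result is due to Li and Wu [7]. They condition on the inputs of one-pass SGD and compute the resulting covariance by telescoping. They then obtain its small-step expansion in fixed dimension. Our Lemma 3.2 uses a version of this telescoping idea. Their identity requires fresh regression noise at every step, whereas here the same $n$ noise variables are reused indefinitely. Reuse creates cross terms between visits to a data point, and controlling them in high dimension is our main task. Raskutti and Mahoney [12] take a similar conditional viewpoint for a single sketch.

Concentration of random matrix products is studied in [1, 5]. Our probabilistic tool is the matrix Freedman method of Tropp [14], with Minsker's device [10] for reducing the dimensional factor. Lemma 3.4 resembles Rudelson's sample covariance bound [13], but its columns are dependent and are generated simultaneously.

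To our knowledge, Theorems 3.5 and 4.2 are new. The averaged statement in Proposition 2.3 follows from the standard positivity arguments of [4, 6], and we claim no novelty for it.

### 1.4 Notation and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The design $X\in\mathbb R^{n\times d}$ has nonzero rows $x_i^\top$ and an invertible Gram matrix $\mathbb X=X^\top X$. Put
$$u_i=\mathbb X^{-1/2}x_i,\quad h_i=\|u_i\|^2,\quad h=\max_ih_i,\quad R=\max_i\|x_i\|,\quad Q=I-X\mathbb X^{-1}X^\top.$$
Then $\sum_iu_iu_i^\top=I$ and $\sum_ih_i=d$. For $\alpha>0$ and $p\in(0,1)$, define
$$\gamma=\alpha p,\qquad s=\alpha(1-p),\qquad v=p(1-p),\qquad \eta=\frac{\alpha R^2}{1-p},\qquad\tau=h+\eta.$$
We often use $\alpha^2v=\gamma s$ and $sR^2\le\alpha R^2\le\eta$.

## 2 Random minibatch sampling in linear regression

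Let $\mathbf Y=X\beta^*+\epsilon$, with $\mathbb E\epsilon=0$ and $\operatorname{Cov}(\epsilon)=I$. The least squares estimator is $\bar\beta=\mathbb X^{-1}X^\top\mathbf Y$, and the iterates are
$$\bar\beta_{k+1}=\bar\beta_k+\alpha X^\top D_{k+1}(\mathbf Y-X\bar\beta_k).$$
The $D_k$ are diagonal, with independent $\operatorname{Bernoulli}(p)$ diagonal entries.

**Assumption 2.1.** *The initialization $\bar\beta_0$ is square-integrable, and $\bar\beta_0$, $\epsilon$ and $(D_k)$ are independent. For some $\delta\in(0,1]$, we have $\alpha p\|\mathbb X\|\le2-\delta$.*

The setting of [9] is covered by $\delta=1$. **Throughout, positive constants $c,C,C_0,\dots$ depend only on $\delta$.** Define
$$B=I-\gamma\mathbb X,\qquad q=\|B\|<1,\qquad \Gamma=(2I-\gamma\mathbb X)^{-1},\qquad\rho_\theta=q^2+\theta(1-q^2).$$
Then $I/2\preceq\Gamma\preceq I/\delta$ and $(I-B^2)\Gamma=\gamma\mathbb X$. Our objects of study are
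$$\widehat A_k=\mathbb E\big[(\bar\beta_k-\bar\beta)(\bar\beta_k-\bar\beta)^\top\mid D_1,\dots,D_k\big],\qquad A_k=\mathbb E\widehat A_k.$$

### 2.1 A martingale representation

Fix $k$ and number the first $k$ minibatches backwards, so that $D_1$ is the most recent. Their joint law is unchanged. Set $\xi_{ji}=(D_j)_{ii}-p$, $\Phi_0=I$, and
$$E_j=\alpha\sum_i\xi_{ji}x_ix_i^\top,\qquad\Phi_j=\Phi_{j-1}(B-E_j),\qquad Z_k=\frac{\alpha}{\sqrt s}\sum_{j=1}^k\sum_{i=1}^n\xi_{ji}\Phi_{j-1}x_ie_i^\top,$$
where the $e_i$ are the coordinate vectors of $\mathbb R^n$.

**Lemma 2.2.** *We have*
$$\bar\beta_k-\bar\beta=\Phi_k(\bar\beta_0-\bar\beta)+\sqrt s\,Z_kQ\epsilon,\qquad \widehat A_k=\Phi_kA_0\Phi_k^\top+sZ_kQZ_k^\top.\tag{1}$$

*Proof.* Since $\mathbf Y-X\bar\beta=Q\epsilon$ and $X^\top Q=0$, a step with $D_j$ sends an error $w$ to $(B-E_j)w+\alpha X^\top(D_j-pI)Q\epsilon$. Iterating gives the first identity. The second follows from $Q^2=Q$ and
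$$\mathbb E[(\bar\beta_0-\bar\beta)\epsilon^\top Q]=-\mathbb X^{-1}X^\top Q=0.\qquad\square$$

### 2.2 Analysis of the averaged second moment

In our notation, the operator and intercept of [9] are
$$S_{\rm lin}(A)=BAB+\gamma s\sum_i(x_i^\top Ax_i)x_ix_i^\top,\qquad S_0=\gamma s\sum_i(1-h_i)x_ix_i^\top.$$
We let $S_{\rm lin}$ act on symmetric matrices.

**Proposition 2.3.** *Suppose $\theta_0:=sR^2\|\Gamma\|<1$. Then $A_\infty=(\mathrm{id}-S_{\rm lin})^{-1}S_0$ exists, and*
$$\|A_k-A_\infty\|\le\rho_{\theta_0}^k\|A_0-A_\infty\|,\qquad(1-h)s\Gamma\preceq A_\infty\preceq\frac{s\Gamma}{1-\theta_0}.$$

*Proof.* Independence gives $\mathbb E[\Phi_jA\Phi_j^\top]=S_{\rm lin}^j(A)$. The summands of $Z_k$ are martingale differences, so (1) yields
$$A_k=S_{\rm lin}^k(A_0)+\sum_{j<k}S_{\rm lin}^j(S_0).$$
The map $S_{\rm lin}$ preserves order, and
$$S_{\rm lin}(I)\preceq B^2+sR^2\Gamma(I-B^2)\preceq\rho_{\theta_0}I.$$
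Applying it to $-\|A\|I\preceq A\preceq\|A\|I$ shows that its operator norm is at most $\rho_{\theta_0}$. This proves the first claim.

Next, $(\mathrm{id}-S_{\rm lin})\Gamma=\gamma\sum_i(1-sx_i^\top\Gamma x_i)x_ix_i^\top$ lies between $(1-\theta_0)\gamma\mathbb X$ and $\gamma\mathbb X$. The Neumann series preserves order, so
$$\Gamma\preceq(\mathrm{id}-S_{\rm lin})^{-1}(\gamma\mathbb X)\preceq\Gamma/(1-\theta_0).\tag{2}$$
Combine this with $(1-h)s\gamma\mathbb X\preceq S_0\preceq s\gamma\mathbb X$. $\square$

Since $\mathbb EZ_kZ_k^\top=\sum_{j<k}S_{\rm lin}^j(\gamma\mathbb X)$ is bounded, $Z_k$ has an $L^2$ limit $Z_\infty$. Also $\Phi_k\to0$ in $L^2$. Hence $\widehat A_k$ converges in distribution to $\widehat A_\infty:=sZ_\infty QZ_\infty^\top$.

## 3 Second moment dynamics of a single run

Fix $k\ge1$ and $m\ge2$, and put
$$\zeta=\sqrt{hm}+hm+\sqrt{\eta m}+\eta m^2.\tag{3}$$
Each of $\sqrt{\tau m}$, $\tau m$ and $\eta m^2$ is at most $\zeta$.

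We reveal the $\xi_{ji}$ one at a time, ordering the times $t=(j,i)$ lexicographically. They satisfy $|\xi_t|\le1$, $|\xi_t^2-v|\le1$, $\mathbb E\xi_t^2=v$ and $\mathbb E(\xi_t^2-v)^2\le v$. For symmetric matrices $A,A'$ and vectors $f,g$, we will use
$$(A+A')^2\preceq2A^2+2A'^2,\qquad(fg^\top+gf^\top)^2\preceq2\|g\|^2ff^\top+2\|f\|^2gg^\top.\tag{4}$$

The following forms of the inequalities in [10, 14] are proved in Appendix A.

**Lemma 3.1.** *Let $(M_t)_{t\le t_*}$ be a matrix martingale that starts at zero and has increments $\|\Delta_t\|\le J$. Let $y\ge2$.*

*(a) Suppose the matrices are symmetric and $N\times N$, and put $\langle M\rangle_t=\sum_{t'\le t}\mathbb E_{t'-1}\Delta_{t'}^2$. For $0<\lambda\le1/J$, with probability at least $1-Ne^{-y}$,*
$$M_t\preceq\lambda\langle M\rangle_t+(y/\lambda)I\quad\text{for all }t.$$

*(b) For rectangular matrices, suppose that the left and right variations, $\sum_t\mathbb E_{t-1}\Delta_t\Delta_t^\top$ and $\sum_t\mathbb E_{t-1}\Delta_t^\top\Delta_t$, always have norm at most $\sigma$. Then*
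$$\mathbb P\Big(\max_t\|M_t\|>3\sqrt{\sigma y}+2Jy\Big)\le2\sigma^{-1}\,\mathbb E\|M_{t_*}\|_F^2\,e^{-y}.$$
*If the matrices have $d$ rows, the right side is at most $2de^{-y}$.*

The left variation of $Z_j$ and the variations of its columns are
$$V_j=\gamma\sum_{l=1}^j\Phi_{l-1}\mathbb X\Phi_{l-1}^\top,\qquad\omega_i(j)=\gamma\sum_{l=1}^j\|\Phi_{l-1}x_i\|^2.$$
We first estimate $V_k$, then the $\omega_i(k)$, and finally $Z_kQZ_k^\top-V_k$.

### 3.1 Contraction of the random products

For $0\le l\le n$, define the partially updated product
$$\Psi_{j,l}=\Phi_{j-1}\Big(B-\alpha\sum_{i\le l}\xi_{ji}x_ix_i^\top\Big).$$

**Lemma 3.2.** *There is $c_1>0$ with the following property. If $\theta\in(0,1]$ and $\eta m\le c_1\theta^2$, then with probability at least $1-4de^{-m}$,*
$$\|\Phi_j\|^2\le C\rho_\theta^j\quad\text{for all }j\le k.$$
*For $\theta=1$, the same event also gives, for all $j\le k$ and $l\le n$,*
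$$\|V_j+\Phi_j\Gamma\Phi_j^\top-\Gamma\|\le C\sqrt{\eta m},\qquad\|\Psi_{j,l}\|\le C.\tag{5}$$

*Proof.* Write $\rho=\rho_\theta$. Then $\rho\ge\theta$ and $\rho I-B^2\succeq\theta(I-B^2)$, so $(\rho I-B^2)\Gamma\succeq\theta\gamma\mathbb X$. Put $F_j=\rho^{-j/2}\Phi_{j-1}$ and
$$G_j=\rho^{-j}\Phi_j\Gamma\Phi_j^\top+\sum_{l\le j}F_l(\rho I-B^2)\Gamma F_l^\top.$$
We have $G_0=\Gamma$ and
$$G_j-G_{j-1}=-F_j(E_j\Gamma B+B\Gamma E_j)F_j^\top+F_jE_j\Gamma E_jF_j^\top.\tag{6}$$

Let $\kappa$ be the first $j$ with $\|G_j\|>2/\delta$. For $j\le\kappa$, the bound on $G_{j-1}$ and $\gamma\|\mathbb X\|\le2$ imply
$$\|F_j\|^2\le C/\theta,\qquad\gamma\sum_{l\le j}F_l\mathbb XF_l^\top\preceq(C/\theta)I.\tag{7}$$
We treat the two terms of (6) with two martingales, both stopped after step $\kappa$.

The first term sums to a martingale $L$ with increments $-\alpha\xi_{ji}(fg^\top+gf^\top)$, where $f=F_jx_i$ and $g=F_jB\Gamma x_i$. These have norm at most $C\eta/\theta$. By (4) and (7), the variation of $L$ is at most
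$$\frac{C\eta}{\theta}\,\gamma\sum_{j\le\kappa\wedge k}F_j\mathbb XF_j^\top\preceq\frac{C\eta}{\theta^2}I.$$

For the second term, consider the $d\times dk$ martingale $P$ whose increment at $(j,i)$ is $\alpha\xi_{ji}F_jx_ix_i^\top$, placed in the $j$th block. Its completed blocks are $F_jE_j$. Its increments have norm at most $C\eta/\sqrt\theta$, and its left variation has norm at most $C\eta/\theta$. Its right variation is block diagonal, with blocks
$$\gamma s\sum_i\|F_jx_i\|^2x_ix_i^\top\preceq(C\eta/\theta)I.$$

By Lemma 3.1(b), with probability at least $1-4de^{-m}$,
$$\max_t\|L_t\|\le C\sqrt{\eta m}/\theta,\qquad\max_t\|P_t\|^2\le C\eta m/\theta.$$
Summing (6) now gives, for $j\le\kappa\wedge k$,
$$\|G_j-\Gamma\|\le\max_t\|L_t\|+\delta^{-1}\max_t\|P_t\|^2\le C\sqrt{\eta m}/\theta.$$
For small $c_1$ this is at most one, which forces $\kappa>k$. Thus $\|\Phi_j\|^2\le4\rho^j/\delta$.

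If $\theta=1$, then $G_j=V_j+\Phi_j\Gamma\Phi_j^\top$, and $\Phi_{j-1}B-\Psi_{j,l}$ is a block of $P_{(j,l)}$. This proves (5). $\square$

Let $\mathcal G$ denote the event of Lemma 3.2 for $\theta=1$.

### 3.2 The influence of one data point

**Lemma 3.3.** *Suppose $\eta m\le c$. On $\mathcal G$, outside an event of probability at most $2de^{-m}$,*
$$\omega_*:=\max_i\omega_i(k)\le C\tau.$$

*Proof.* Fix $i$ and let $W=\gamma\sum_{j\ge0}B^jx_ix_i^\top B^j$. Summing geometric series gives
$$W-BWB=\gamma x_ix_i^\top,\qquad\operatorname{Tr}W=x_i^\top\mathbb X^{-1}\Gamma x_i\le\frac{h_i}\delta,\qquad\operatorname{Tr}(\mathbb XW)=x_i^\top\Gamma x_i\le\frac{R^2}\delta.$$
The nonnegative function $\psi(A)=\operatorname{Tr}(AWA^\top)$ satisfies
$$\psi(\Psi_{j,0})=\psi(\Phi_{j-1})-\gamma\|\Phi_{j-1}x_i\|^2,\qquad\psi(\Psi_{j,l})-\psi(\Psi_{j,l-1})=\Delta_{jl}+vb_{jl},$$
where
$$b_{jl}=\alpha^2\|\Phi_{j-1}x_l\|^2x_l^\top Wx_l,\qquad\Delta_{jl}=-2\alpha\xi_{jl}\langle\Phi_{j-1}x_l,\Psi_{j,l-1}Wx_l\rangle+(\xi_{jl}^2-v)b_{jl}.$$
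Moreover,
$$v\sum_{j,l}b_{jl}=s\sum_l\omega_l(k)\,x_l^\top Wx_l\le\eta\omega_*/\delta.\tag{8}$$
Telescoping and discarding $\psi(\Phi_k)\ge0$ yields
$$\omega_i(k)\le h_i/\delta+\eta\omega_*/\delta+\sum_{j,l}\Delta_{jl}.\tag{9}$$

Replace $\Delta_{jl}$ by zero whenever $\|\Phi_{j-1}\|$ or $\|\Psi_{j,l-1}\|$ exceeds its bound from Lemma 3.2. This change is predictable and has no effect on $\mathcal G$. For the remaining terms, $\|Wx_l\|^2\le\|W\|\,x_l^\top Wx_l$ gives
$$\alpha|\langle\Phi_{j-1}x_l,\Psi_{j,l-1}Wx_l\rangle|\le C\sqrt{h_ib_{jl}},\qquad b_{jl}\le C\eta^2h_i.$$
Together with (8), this shows that for some $C_1$ the modified martingale has increments at most $C_1\eta h_i$ and variation at most $C_1\eta h_i\omega_*$.

Apply Lemma 3.1(a) with $N=1$, $\lambda=1/(4C_1\eta h_i)$ and $y_i=\tau/(\eta h_i)$. Except with probability $e^{-y_i}$, the modified sum is at most $\omega_*/4+4C_1\tau$. Since $y_i\ge1/\eta\ge2m$ and $y_i\ge1/h_i$,
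$$\sum_ie^{-y_i}\le e^{-m}\sum_ie^{-1/(2h_i)}\le2e^{-m}\sum_ih_i=2de^{-m}.$$
Take the maximum over $i$ in (9), and use $\eta/\delta\le1/4$. $\square$

### 3.3 The effect of reusing the data

The fluctuations of $Z_kZ_k^\top$ depend on the lengths of the columns of $Z_k$. Bounding each length by the largest one would lose logarithmic factors. Instead, we record the lengths in a second diagonal block, and bound the variation of the enlarged matrix in terms of that matrix itself.

**Lemma 3.4.** *Suppose $\eta m\le c$. On $\mathcal G$, outside an event of probability at most $11de^{-m}$,*
$$\|Z_kQZ_k^\top-V_k\|\le C\zeta.$$

*Proof.* **Step 1: localization.** Let $\chi_j$ be the indicator of
$$\max_{l<j}\|\Phi_l\|\le C_0,\qquad\|V_j\|\le C_0,\qquad\max_i\omega_i(j)\le\sigma:=C_0\tau.$$
It is nonincreasing in $j$ and is determined by $D_1,\dots,D_{j-1}$. For large $C_0$, Lemmas 3.2 and 3.3 give $\chi_k=1$ on $\mathcal G$, except with probability $2de^{-m}$.

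For $t=(j,i)$, put $a_t=\chi_j\alpha s^{-1/2}\Phi_{j-1}x_i$. Let $Z(t)$ be the martingale with increments $\xi_ta_te_i^\top$, and call its columns $z_i(t)$. Its final value is $Z_k$ when $\chi_k=1$. We always have
$$\|a_t\|^2\le C\eta,\qquad\sum_tva_ta_t^\top\preceq C_0I,\qquad\sum_jv\|a_{(j,i)}\|^2\le\sigma.\tag{10}$$

**Step 2: the projection and the column lengths.** Write $Q=I-UU^\top$, where $U=X\mathbb X^{-1/2}$. The martingale $Z(t)U$ has increments $\xi_ta_tu_i^\top$. By (10), they have norm at most $C\sqrt\eta$, and both variations have norm at most $\sigma$. Except with probability $2de^{-m}$, Lemma 3.1(b) gives
$$\max_t\|Z(t)U\|^2\le C(\tau m+\eta m^2)\le C\zeta.\tag{11}$$

Next apply Lemma 3.1(b) to each column, with $y=m+\log(2/\tau)$; note that $\tau\le2$. The expected squared lengths of the final columns sum to at most $C_0d$. The failure probabilities therefore sum to at most $de^{-m}$. Outside this event,
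$$\max_{i,t}\|z_i(t)\|^2\le C(\tau y+\eta y^2)\le C_2\zeta,\tag{12}$$
where we used $\tau\log(2/\tau)+\tau\log^2(2/\tau)\le C\sqrt\tau$.

From now on, also set $a_{(j,i)}=0$ once $\|z_i\|^2$ has exceeded $C_2\zeta$. This predictable change preserves (10) and has no effect when (12) holds.

**Step 3: the enlarged matrix.** Define order-preserving linear maps into $2d\times2d$ matrices by
$$\mathcal L_i(A)=\begin{pmatrix}A&0\\0&\tau^{-1}\operatorname{Tr}(A)\,u_iu_i^\top\end{pmatrix}.$$
Put $\Xi_t=\sum_i\mathcal L_i(z_i(t)z_i(t)^\top)$ and $\Xi_*=\max_t\|\Xi_t\|$. At time $t=(j,i)$, abbreviate $z=z_i(t-1)$ and $a=a_t$. Then $\Xi_t=M_t+H_t$, where $H$ has increments $v\mathcal L_i(aa^\top)$ and the martingale $M$ has increments
$$\Delta_t=\mathcal L_i\big(\xi_t(za^\top+az^\top)+(\xi_t^2-v)aa^\top\big).$$
By (10), $0\preceq H_t\preceq CI$. Since $h_i\le\tau$,
$$\|\Delta_t\|\le2\|z\|\|a\|+\|a\|^2\le C(\sqrt{\zeta\eta}+\eta)\le C\zeta/m.\tag{13}$$
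Using (4) and $h_i\le\tau$ block by block,
$$\mathbb E_{t-1}\Delta_t^2\preceq8v\|a\|^2\mathcal L_i(zz^\top)+4v\|z\|^2\begin{pmatrix}aa^\top&0\\0&0\end{pmatrix}+2v\|a\|^2\mathcal L_i(aa^\top).\tag{14}$$

Each column changes only once during step $j$, so $z$ is its value at the start of that step. The lower block of $\Xi$ at that time gives $\sum_i\|z_i\|^2x_ix_i^\top\preceq\tau\Xi_*\mathbb X$. Consequently,
$$\sum_tv\|z\|^2aa^\top\preceq\tau\Xi_*\sum_j\chi_j\gamma\Phi_{j-1}\mathbb X\Phi_{j-1}^\top\preceq C_0\tau\Xi_*I.$$
The last term of (14) sums to at most $C\eta I$. Omitting the time index for final values, we obtain
$$\langle M\rangle\preceq8T+C\tau(1+\Xi_*)I,\qquad T:=\sum_tv\|a\|^2\mathcal L_i(zz^\top).\tag{15}$$

**Step 4: closing the estimate.** To bound $T$, weight each column by its unused variance:
$$w_i(t)=1-\sigma^{-1}\sum_{j:\,(j,i)\le t}v\|a_{(j,i)}\|^2\in[0,1].$$
These weights are predictable. The martingale $M'$ with increments $w_i(t)\Delta_t$ therefore satisfies $\langle M'\rangle\preceq\langle M\rangle$. The positive semidefinite process $\sum_iw_i(t)\mathcal L_i(z_i(t)z_i(t)^\top)$ starts at zero and has increments
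$$w_i(t)\Delta_t+w_i(t)v\mathcal L_i(aa^\top)-\sigma^{-1}v\|a\|^2\mathcal L_i(zz^\top).$$
Summing them gives
$$T\preceq\sigma(M'+H).\tag{16}$$

Take $\lambda=c_2m/\zeta$. By (13), this is admissible in Lemma 3.1(a) for small $c_2$. Apply that lemma to $M$, $-M$ and $M'$ with $y=m$, and put $\mu=\lambda\|\langle M\rangle\|+m/\lambda$. Except with probability $6de^{-m}$,
$$\max_t\|M_t\|\le\mu,\qquad M'\preceq\mu I.$$
Thus $\Xi_*\le C+\mu$, and (16) gives $\|T\|\le C\tau(1+\mu)$. By (15),
$$\mu\le C_3\lambda\tau(1+\mu)+\zeta/c_2,$$
where $C_3$ does not depend on $c_2$. Since $\tau m\le\min(\zeta,\zeta^2)$, we have $\lambda\tau\le c_2\min(1,\zeta)$. Choosing $c_2\le1/(2C_3)$ yields $\mu\le C\zeta$.

When neither localization has taken effect, the upper block of $M$ is $Z_kZ_k^\top-V_k$. Together with (11), this proves the bound. The excluded probabilities total $(2+2+1+6)de^{-m}$. $\square$

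### 3.4 The limit formula

**Theorem 3.5 (Second Moment – Single-Run Limit Formula).** *There are constants $c,C>0$, depending only on $\delta$, such that the following holds under Assumption 2.1. Let $m\ge2$ satisfy $\eta m\le c$, and put*
$$\rho=q^2+C\sqrt{\eta m}\,(1-q^2)<1.$$
*For each $k\ge1$, with probability at least $1-20de^{-m}$ over the minibatches,*
$$\big\|\widehat A_k-(\mathrm{id}-S_{\rm lin})^{-1}S_0\big\|\le C\rho^k\|A_0-A_\infty\|+C\alpha(1-p)\left(\sqrt{hm}+hm+\sqrt{\eta m}+\eta m^2\right).$$
*The same bound holds with $A_\infty$ replaced on both sides by $\alpha(1-p)(2I-\alpha p\mathbb X)^{-1}$.*

*Proof.* Use Lemma 3.2 with $\theta=1$ and with $\theta=\sqrt{\eta m/c_1}$, and use Lemma 3.4. Except with probability $19de^{-m}$,
$$\|\Phi_k\|^2\le C\rho^k,\qquad\|Z_kQZ_k^\top+\Phi_k\Gamma\Phi_k^\top-\Gamma\|\le C\zeta.\tag{17}$$
By (1),
$$\|\widehat A_k-s\Gamma-\Phi_k(A_0-s\Gamma)\Phi_k^\top\|\le Cs\zeta,$$
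which proves the version with $s\Gamma$. For small $c$, we have $\theta_0\le\eta/\delta\le1/2$. Proposition 2.3 then gives $\|A_\infty-s\Gamma\|\le Cs\tau\le Cs\zeta$, and the version with $A_\infty$ follows. $\square$

For fixed $\delta$, take any sequence of problems with $d\to\infty$ and
$$h\log d\to0,\qquad\eta\log^2d\to0.\tag{18}$$
Choosing $m=2\log d$ shows that $\|A_\infty^{-1/2}\widehat A_\infty A_\infty^{-1/2}-I\|\to0$ in probability, however ill-conditioned the designs are.

The permitted learning rates are close to the stability limit. Suppose all rows have norm $R$. Mean-square stability requires $\gamma\|\mathbb X\|<2$. Since $S_{\rm lin}$ is self-adjoint for the trace inner product, it also requires $\operatorname{Tr}S_{\rm lin}(I)<d$, and hence $sR^2<2$. For $p\le1/2$, the terms involving $\eta$ thus reach any fixed accuracy at a learning rate within a factor $O(\log^2d)$ of the threshold.

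**Corollary 3.6.** *In Theorem 3.5, suppose that $\epsilon$ is Gaussian, $\bar\beta_0$ is deterministic, and $\rho^k(\|A_0\|+s)\le s\zeta^2$. Let $\Sigma=\mathbb X^{-1}+s\Gamma$. With probability at least $1-20de^{-m}$, simultaneously for all $w\ne0$, the law of*
$$\frac{w^\top(\bar\beta_k-\beta^*)}{\sqrt{w^\top\Sigma w}}$$
*given the minibatches is within $C\zeta$ of $N(0,1)$ in total variation.*

*Proof.* We may assume that $\zeta$ is small and that $w^\top\Sigma w=1$. Then $\|\mathbb X^{-1/2}w\|\le1$ and $s\|w\|^2\le2$. By (1), the conditional law is normal, with mean $w^\top\Phi_k(\bar\beta_0-\beta^*)$ and variance
$$\|\mathbb X^{-1/2}(I-\Phi_k^\top)w\|^2+s\,w^\top Z_kQZ_k^\top w.$$
Here $A_0=\mathbb X^{-1}+(\bar\beta_0-\beta^*)(\bar\beta_0-\beta^*)^\top$, and (17) gives $w^\top\Phi_kA_0\Phi_k^\top w\le C\zeta^2$. So both the mean and $\|\mathbb X^{-1/2}\Phi_k^\top w\|$ are $O(\zeta)$. By (17) again, the variance is $1+O(\zeta)$. Such a normal law is within $C\zeta$ of $N(0,1)$. $\square$

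## 4 Verification that the bound is sharp

### 4.1 A lower bound for every design

Reducing the learning rate does not remove the effect of leverage.

**Proposition 4.1.** *Fix $X$ and $p$, and let $\alpha\to0$. Let $G$ have independent columns $g_i\sim N(0,\Sigma_i)$, where $\Sigma_i=\int_0^\infty e^{-t\mathbb X}x_ix_i^\top e^{-t\mathbb X}\,dt$. Then*
$$(\widehat A_\infty-A_\infty)/s\ \Longrightarrow\ GQG^\top-\mathbb E[GQG^\top],$$
*and*
$$\liminf_{\alpha\to0}\frac{\mathbb E\|\widehat A_\infty-A_\infty\|^2}{s^2}\ge\frac1{4d}\sum_ih_i^2(1-h_i)^2\ge\frac{(1-h)^2d}{4n}.$$

*Proof.* Obtain $Z^\circ$ from $Z_\infty$ by replacing each $\Phi_j$ with its mean $B^j$. By (2),
$$\mathbb E\|Z_\infty-Z^\circ\|_F^2=\operatorname{Tr}\big[(\mathrm{id}-S_{\rm lin})^{-1}(\gamma\mathbb X)-\Gamma\big]\to0.$$
The columns of $Z^\circ$ are independent. Column $i$ is a sum of independent centered vectors of norm at most $\sqrt\eta\to0$, and its covariance $\gamma\sum_jB^jx_ix_i^\top B^j$ tends to $\Sigma_i$. Lindeberg's theorem gives $Z_\infty\Rightarrow G$. The second moments converge as well, which proves the first claim.

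The centered terms of $GQG^\top$ belonging to different unordered pairs $\{i,l\}$ are orthogonal in $L^2$. Also $Q_{ii}=1-h_i$ and
$$\mathbb E\|g_ig_i^\top-\Sigma_i\|_F^2=(\operatorname{Tr}\Sigma_i)^2+\operatorname{Tr}\Sigma_i^2\ge h_i^2/4.$$
Now use $\|A\|^2\ge\|A\|_F^2/d$, Fatou's lemma, and $\sum_ih_i^2\ge d^2/n$. $\square$

### 4.2 Optimality of the four terms

**Theorem 4.2.** *Theorem 3.5 becomes false if, in any one of the four terms of (3), the power of $m$ is replaced by a function of smaller order as $m\to\infty$. This is so even for designs with condition number one.*

*Proof.* Take $m=\log(80d)$ and let $k\to\infty$. The modified theorem would give, with probability at least $3/4$,
$$\|\widehat A_\infty-A_\infty\|\le Cs\zeta',\tag{19}$$
where $\zeta'$ is the modified sum.

Let $X$ consist of $r$ copies of each coordinate vector of $\mathbb R^d$. Then $\mathbb X=rI$, $R=1$ and $h=1/r$. Solving the fixed point equation gives
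$$A_\infty=aI,\qquad a=\frac{s(1-1/r)}{2-\gamma r-s}.$$
The matrix $\widehat A_\infty$ is diagonal, with independent entries distributed as $\|\nu\|^2$, where
$$\nu=\alpha\sum_{j\ge1}\varphi_{j-1}\Big(\mathbf d_j-\frac{b_j}r\mathbf1\Big),\qquad\varphi_j=\prod_{l\le j}(1-\alpha b_l).\tag{20}$$
Here $\mathbf d_j\in\{0,1\}^r$ records which copies are selected, and $b_j=\mathbf1^\top\mathbf d_j$. All the examples below have $\gamma r\le1$ and $\eta m\to0$.

*The terms $hm$ and $\sqrt{hm}$.* Fix $p=1/2$ and let $\alpha\to0$. By Proposition 4.1, the diagonal entries of $(\widehat A_\infty-A_\infty)/s$ converge in law to independent copies of
$$\frac{\chi^2_{r-1}-(r-1)}{2r}.$$
For $r=2$, their maximum has order $\log d$ with probability tending to one as $d\to\infty$. So (19) fails if $hm$ is replaced by $h\cdot o(m)$.

If instead $r\to\infty$ with $d$ fixed, these variables divided by $\sqrt h$ converge to independent $N(0,1/2)$ variables. Their maximum has order $\sqrt{\log d}$. So (19) fails for large $d$ if $\sqrt{hm}$ is replaced by $\sqrt h\cdot o(\sqrt m)$.

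*The term $\sqrt{\eta m}$.* Take $\alpha=p=1/\ell$ and $r=\ell^2$, and let $\ell\to\infty$ with $d$ fixed. Then $h=\alpha^2$, $\eta\sim s\sim\alpha$ and $a=\alpha+O(\alpha^2)$. By (20),
$$\nu=\alpha(\mathbf d_1-b_1\mathbf1/r)+(1-\alpha b_1)\nu',$$
where $\nu'\perp\mathbf1$ is a copy of $\nu$ independent of $\mathbf d_1$. We have
$$\mathbb E(1-\alpha b_1)^2\le\alpha,\qquad \mathbb E\|\nu'\|^2=a,\qquad\mathbb E\langle\mathbf d_1,\nu'\rangle^2=va.$$
Expanding the square therefore gives
$$\|\nu\|^2=\alpha^2b_1(1-b_1/r)+O_{\mathbb P}(\alpha^2)=a+\alpha^{3/2}\,\frac{b_1-\ell}{\sqrt\ell}+O_{\mathbb P}(\alpha^2).$$
The diagonal entries of $(\widehat A_\infty-A_\infty)/(s\sqrt\eta)$ thus converge to independent standard normals. The other three terms of (3) are $o(\sqrt\eta)$ as $\ell\to\infty$. So (19) fails for large $d$ if $\sqrt{\eta m}$ is replaced by $\sqrt\eta\cdot o(\sqrt m)$.

*The term $\eta m^2$.* For integers $K\ge6$ and $\ell\ge K^2$, take
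$$p=K^{-2},\qquad r=K\ell,\qquad\alpha=\frac K{8\ell^2},\qquad d=2K^{2\ell}.$$
Then $\alpha r\le1/8$, so every factor in $\varphi_j$ lies in $[0,1]$.

For one coordinate, consider the event that the first copy is selected in each of the steps $1,\dots,\ell$, while the other copies are selected at most $2pr\ell$ times in total during those steps. By independence and Markov's inequality, it has probability at least $p^\ell/2=1/d$. On this event,
$$\varphi_j\ge1-\alpha(\ell+2pr\ell)\ge1/2\qquad(j\le\ell).$$
Telescoping gives $\alpha\sum_j\varphi_{j-1}b_j\le1$. The first entry of $\nu$ is therefore at least $\alpha\ell/2-1/r\ge\alpha\ell/4$.

With probability at least $1-e^{-1}$, this happens for some coordinate. Since $a\le s\le\alpha$, we then have
$$\|\widehat A_\infty\|\ge\frac{\alpha^2\ell^2}{16}\ge\frac K{128}\,s,\qquad\|A_\infty\|\le s.\tag{21}$$
As $\ell\to\infty$ with $K$ fixed, $hm\to2\log(K)/K$, $\eta m\to0$, and $\eta m^2$ stays bounded. If $\eta m^2$ were replaced by $\eta\cdot o(m^2)$, then eventually $\zeta'\le2$. For large $K$, (21) contradicts (19). $\square$

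In the last example, the averaged second moment converges by Proposition 2.3, $h\log d$ can be arbitrarily small, and $\eta=O(1/\log^2d)$ for fixed $K$. Yet most runs exceed the averaged limit by a factor $K/128$. The square on the logarithm in (18) therefore cannot be lowered. It reflects repeated visits to a single data point.

## 5 Conclusion and Future Work

The limit formula of [9] describes a single run, in every direction and for any condition number, once $h\log d$ and $\eta\log^2d$ are small. Theorem 3.5 quantifies the error, and Theorem 4.2 shows that each of its terms has the right order. Mean-square stability alone does not give this conclusion.

### 5.1 Future Work

- **Large leverage.** Proposition 4.1 shows that $\widehat A_\infty$ need not concentrate when $d$ is proportional to $n$. The total covariance $\mathbb X^{-1}+\widehat A_\infty$ might still concentrate in relative terms.
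- **Other sampling schemes.** Our proofs use the independence of the Bernoulli variables. Fixed-size minibatches, reshuffling and feature dropout require further arguments.

## 6 Appendices

### A Proof of Lemma 3.1

We use Lieb's theorem [8]: for a fixed symmetric matrix $K$, the map $A\mapsto\operatorname{Tr}\exp(K+\log A)$ is concave on positive definite matrices.

In the symmetric case, put $\Lambda_t=\lambda M_t-\lambda^2\langle M\rangle_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$ and the logarithm is operator monotone,
$$\log\mathbb E_{t-1}e^{\lambda\Delta_t}\preceq\lambda^2\mathbb E_{t-1}\Delta_t^2.$$
Lieb's theorem and Jensen's inequality then show that $\operatorname{Tr}e^{\Lambda_t}$ is a supermartingale starting at $N$.

Let $\mathcal B$ be the event that $\lambda_{\max}(\Lambda_t)>y$ for some $t$. Let $\kappa$ be the first such time, or $t_*$ if there is none. Optional stopping gives $\mathbb E\operatorname{Tr}e^{\Lambda_\kappa}\le N$. Hence $\mathbb P(\mathcal B)\le Ne^{-y}$, which is (a).

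The function $\phi(x)=e^x-1-x$ is nonnegative, and $\phi(x)\ge e^y/2$ for $x\ge y\ge2$. Since $\mathbb EM_\kappa=0$,
$$\mathbb E\operatorname{Tr}\phi(\Lambda_\kappa)\le\lambda^2\,\mathbb E\operatorname{Tr}\langle M\rangle_{t_*}.$$
It follows that
$$\mathbb P(\mathcal B)\le2\lambda^2e^{-y}\,\mathbb E\operatorname{Tr}\langle M\rangle_{t_*}.\tag{22}$$

For (b), use the symmetric dilation $\begin{pmatrix}0&M_t\\M_t^\top&0\end{pmatrix}$. Its largest eigenvalue is $\|M_t\|$. Its variation has norm at most $\sigma$ and expected trace $2\mathbb E\|M_{t_*}\|_F^2$. Apply (22) with $2y$ in place of $y$ and $\lambda=\min(\sqrt{y/\sigma},1/J)$. Outside $\mathcal B$,
$$\max_t\|M_t\|\le\lambda\sigma+2y/\lambda\le3\sqrt{\sigma y}+2Jy.$$
Finally,
$$\mathbb P(\mathcal B)\le4ye^{-2y}\sigma^{-1}\mathbb E\|M_{t_*}\|_F^2\le2e^{-y}\sigma^{-1}\mathbb E\|M_{t_*}\|_F^2.$$
With $d$ rows, $\mathbb E\|M_{t_*}\|_F^2\le d\sigma$. $\square$
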